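\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (Continued)}

\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hinv}{h_{\rm inv}}

\title[A Short Proof of the Data Rate Theorem]{A Short Proof of the Data Rate Theorem\\ for Invariance Feedback Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the data rate theorem of Tomar, Rungger and Zamani: for a discrete-time uncertain control system, the invariance feedback entropy of a set is the infimum of the data rates of the coder-controllers that keep the set invariant. The proof needs no reduction to periodic coder-controllers. We read off an invariant cover from the finitely many symbol histories that have used up a linear budget of bits, and we bound its entropy by a telescoping sum. The argument also characterizes the entropy by a one-step inequality. From this we obtain a short proof of the volume bound for uncertain linear systems, for compact sets and projections that commute with the system matrix.
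\end{abstract}

\maketitle

\section{Introduction}

Consider a feedback loop in which the sensor reports to the controller over a noiseless digital channel, and in which the state must remain in a prescribed set $Q$ whatever the disturbances do. A data rate theorem identifies the number of bits per time step needed for this task with a quantity that depends only on the system and on $Q$.

For deterministic systems, such quantities are the topological feedback entropy of Nair, Evans, Mareels and Moran~\cite{NEMM} and the invariance entropy of Colonius and Kawan~\cite{CK}; see~\cite{NFZE} for a survey of rate-limited control. For uncertain systems, Rungger and Zamani~\cite{RZ} and Tomar, Rungger and Zamani~\cite{TRZ} introduced the invariance feedback entropy $\hinv(Q)$ and a history-dependent data rate $R(H)$ of a coder-controller $H$. Their main result~\cite[Thm.~6]{TRZ} is
\[
\hinv(Q)=\inf_H R(H),
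\]
where $H$ ranges over the coder-controllers that keep $Q$ invariant. Later work computed the entropy of an invariant partition as a maximum cycle mean~\cite{TKZ} and extended that formula to a larger class of covers~\cite{ZHZ}.

The only earlier proof of the data rate theorem that we know is that of~\cite{TRZ} and its preliminary version~\cite{RZ}. It develops a rate formula for periodic coder-controllers, approximates a general coder-controller by a periodic one, converts between periodic coder-controllers and spanning sets in both directions, and concludes with a subadditivity lemma~\cite[Lems.~1 and 5--8]{TRZ}.

In this paper we prove the theorem in the same generality, without the rate formula, the approximation or the subadditivity lemma. The new part is the lower bound on the data rate. Given $\rho>R(H)$, call the number of bits spent on a symbol history, minus $\rho$ times its length, the \emph{excess} of the history. Only finitely many histories have nonnegative excess. We restart whenever the excess becomes negative, and among histories that leave the same set of possible states we keep one of largest excess. Neither step lowers the excess, and this gives the bound. For the upper bound we use the block construction of~\cite{TRZ}, which becomes shorter when the cover elements themselves are transmitted.

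We fix notation in Section~\ref{s:notation} and explain in Section~\ref{s:motivation} why a choice among histories is needed. Section~\ref{s:entropy} recalls the entropy and bounds it by a one-step inequality. The data rate theorem is proved in Section~\ref{s:rate}. The entire proof rests on Lemmas~\ref{l:sum}--\ref{l:upper} and uses no external result. In Section~\ref{s:linear} we apply the one-step inequality to linear systems and compact sets $Q$. We recover the lower bound of~\cite[Thm.~7]{TRZ} for projections that commute with the system matrix, and show that this hypothesis cannot simply be omitted.

Several ingredients are borrowed. The sets of states compatible with a history appear in~\cite[Lem.~7]{TRZ}, and the paths of a graph serve as a spanning set in~\cite[Lem.~1]{TKZ}. Our potentials are, up to sign, the progress measures of energy games, and following the worst history that leads to a position is a familiar way of removing memory in such games; see~\cite{BFLMS,BCDGR} for this theory. Coinciding cover elements are also treated in~\cite[Lem.~9]{TRZ}, for other purposes, by means of the positional determinacy of mean-payoff games~\cite{EM}. No theorem about games is needed here.

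\section{Notation}\label{s:notation}

We write $\#A$ for the cardinality of a set $A$, and $\N=\{1,2,\dots\}$. Logarithms are to base $2$, and $\inf\varnothing=\infty$. A set-valued map $f:A\rightrightarrows B$ is \emph{strict} if all its values are nonempty. A family of sets \emph{covers} $B$ if its union contains $B$. It is a \emph{cover of} $B$ if, in addition, its members are subsets of $B$. As in~\cite{TRZ}, members may be empty.

A \emph{word} is a finite sequence $\zeta=\zeta(0)\cdots\zeta(k-1)$, and $|\zeta|=k$ is its length. The empty word is $\epsilon$, and juxtaposition denotes concatenation. The prefixes of length $t$ and $t+1$ of a finite or infinite sequence $\zeta$ are $\zeta_{<t}$ and $\zeta_{\le t}$.

\section{Motivation}\label{s:motivation}

A \emph{system} is a triple $\Sigma=(X,U,F)$ of nonempty sets $X$ and $U$ and a strict map $F:X\times U\rightrightarrows X$. If the input $u$ is applied in the state $x$, the next state can be any element of $F(x,u)$. For $A\subseteq X$ we put $F(A,u):=\bigcup_{x\in A}F(x,u)$.

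A controller attaches an input to each history of received symbols. The entropy, in contrast, is defined through covers that attach a single input to each set of states. It is natural to pass from a history to the set of states compatible with it. However, different histories may give the same set and call for different inputs.

\begin{example}\label{ex}
Let $X=Q=\{0,1\}$, $U=\{a,b\}$, $F(x,a)=X$ and $F(x,b)=\{x\}$. The coder transmits the state. The controller applies $a$ at time $0$ and $b$ ever after. From time $2$ on each symbol is predictable, so the average data rate is zero. Every history that ends in $x$ gives the set $\{x\}$. If we attach to $\{x\}$ the input of the shortest such history, we apply $a$ forever, and tracking the state then costs one bit per step.
\end{example}

The proof of~\cite[Lem.~7]{TRZ} does not discuss such coincidences. Our rule of largest excess settles them.

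\section{Invariance Feedback Entropy}\label{s:entropy}

Throughout, $\Sigma=(X,U,F)$ is a system and $Q\subseteq X$ is nonempty.

\subsection{The entropy}

We recall the definition from~\cite{TRZ}. An \emph{invariant cover} $(\cA,G)$ consists of a finite cover $\cA$ of $Q$ and a map $G:\cA\to U$ such that $F(A,G(A))\subseteq Q$ for all $A\in\cA$.

Let $\tau\in\N$ and let $\cS$ be a nonempty set of words of length $\tau$ over $\cA$. A \emph{proper prefix} is a prefix of an element of $\cS$ of length less than $\tau$. For such a word $\beta$ put
\[
P(\beta):=\{A\in\cA\mid \beta A\text{ is a prefix of an element of }\cS\}\neq\varnothing .
\]
The set $\cS$ is \emph{$(\tau,Q)$-spanning} in $(\cA,G)$ if $P(\epsilon)$ covers $Q$, and $P(\beta)$ covers $F(A,G(A))$ for every proper prefix $\beta$ with last letter $A$. Its \emph{expansion number} is
\[
N(\cS):=\max_{\alpha\in\cS}\prod_{t=0}^{\tau-1}\#P(\alpha_{<t}).
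\]
(In~\cite{TRZ} the factor $\#P(\epsilon)$ is written $\#P(\alpha)$ and placed last.) Let $r_{\rm inv}(\tau,Q)$ be the least expansion number of a $(\tau,Q)$-spanning set in $(\cA,G)$. The entropy of the cover and the \emph{invariance feedback entropy} are
\[
h(\cA,G):=\limsup_{\tau\to\infty}\frac1\tau\log r_{\rm inv}(\tau,Q),
\qquad
\hinv(Q):=\inf_{(\cA,G)}h(\cA,G),
\]
where the infimum is over all invariant covers. The upper limit is in fact a limit, and is written as one in~\cite{TRZ}, but we shall not use this.

\subsection{A one-step bound}

\begin{definition}
Let $\rho\in\R$. A \emph{$\rho$-potential} for an invariant cover $(\cA,G)$ consists of a strict map $D:\cA\rightrightarrows\cA$ and a function $v:\cA\to\R$ such that, for every $A\in\cA$, the family $D(A)$ covers $F(A,G(A))$ and
\begin{equation}\label{e:potential}
\log\#D(A)\le\rho+v(A')-v(A)\qquad\text{for all }A'\in D(A).
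\end{equation}
\end{definition}

\begin{lemma}\label{l:sum}
If an invariant cover $(\cA,G)$ has a $\rho$-potential, then $h(\cA,G)\le\rho$.
\end{lemma}

\begin{proof}
Let $\cS$ consist of all words $\alpha$ of length $\tau$ over $\cA$ with $\alpha(t+1)\in D(\alpha(t))$ for $0\le t<\tau-1$. Since $D$ is strict, $P(\epsilon)=\cA$, and $P(\beta)=D(A)$ for every proper prefix $\beta$ with last letter $A$. So $\cS$ is $(\tau,Q)$-spanning. Summing~\eqref{e:potential} along each $\alpha\in\cS$ gives
\[
\log N(\cS)\le\log\#\cA+(\tau-1)\rho+\max v-\min v .
\]
Divide by $\tau$ and let $\tau\to\infty$.
\end{proof}

\section{Data-Rate-Limited Feedback}\label{s:rate}

\subsection{The coder-controller}

A \emph{coder-controller} $H=(S,\gamma,\delta)$ consists of a finite alphabet $S$, a map $\gamma$ from nonempty words over $X$ to $S$, and a map $\delta$ from nonempty words over $S$ to $U$. A \emph{run} is an infinite sequence $\xi$ in $X$ such that, for all $t\ge0$,
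\begin{equation}\label{e:run}
\xi(t+1)\in F\big(\xi(t),\delta(\sigma_{\le t})\big),\qquad\text{where }\sigma(t):=\gamma(\xi_{\le t}).
\end{equation}
We say that the run \emph{emits} each finite prefix of $\sigma$. Since $F$ is strict, every finite sequence that obeys~\eqref{e:run} extends to a run. The coder-controller is \emph{$Q$-admissible} if every run that starts in $Q$ stays in $Q$.

Let $\cZ$ be the set of all words emitted by runs, with arbitrary initial states in $X$. For $\zeta\in\cZ$, the set of possible next symbols and the number of bits spent so far are
\[
Z(\zeta):=\{s\in S\mid\zeta s\in\cZ\}\neq\varnothing,
\qquad
\ell(\zeta):=\sum_{t=0}^{|\zeta|-1}\log\#Z(\zeta_{<t}).
\]
The \emph{transmission data rate} of~\cite{TRZ} is\footnote{In~\cite{TRZ} the convention is $Z(\epsilon)=S$. This shifts $\ell$ by a constant on nonempty words and does not affect $R(H)$. In the formula for $Z$ printed there, the argument of $\delta$ stops one symbol early. We read it as in~\eqref{e:run}, which is the closed loop used there to define admissibility.}
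\[
R(H):=\limsup_{\tau\to\infty}\ \max_{\zeta\in\cZ,\ |\zeta|=\tau}\ \frac{\ell(\zeta)}{\tau}.
\]

\subsection{The data rate theorem}

\begin{theorem}[{\cite[Thm.~6]{TRZ}}]\label{t:main}
Let $\Sigma=(X,U,F)$ be a system, let $Q\subseteq X$ be nonempty, and let $\cH$ denote the collection of $Q$-admissible coder-controllers. Then
\[
\hinv(Q)=\inf_{H\in\cH}R(H).
\]
\end{theorem}

Each of the two inequalities comes from one construction.

\begin{lemma}\label{l:lower}
If $H=(S,\gamma,\delta)$ is $Q$-admissible and $\rho>R(H)$, then some invariant cover has a $\rho$-potential.
\end{lemma}

\begin{proof}
For nonempty $\eta\in\cZ$ and arbitrary $\zeta\in\cZ$ put
\begin{align*}
Q_\eta&:=\{\xi(|\eta|-1)\mid \xi\text{ is a run that starts in $Q$ and emits }\eta\},\\
\cC(\zeta)&:=\{Q_{\zeta s}\mid s\in Z(\zeta)\}\neq\varnothing .
\end{align*}
Each $Q_\eta$ lies in $Q$ by admissibility. A run can start anywhere, and it can be continued through any successor allowed by~\eqref{e:run}. Hence
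\begin{equation}\label{e:covers}
\cC(\epsilon)\text{ covers }Q
\qquad\text{and}\qquad
\cC(\eta)\text{ covers }F(Q_\eta,\delta(\eta)).
\end{equation}

Define the \emph{excess} $e(\zeta):=\ell(\zeta)-\rho|\zeta|$ and let $K:=\{\zeta\in\cZ\mid e(\zeta)\ge0\}$. Then $\epsilon\in K$. Since $\rho>R(H)$, the words in $K$ have bounded length, so $K$ is finite. Therefore
\[
\cA:=\bigcup_{\zeta\in K}\cC(\zeta)
\]
is a finite cover of $Q$. Given $A\in\cA$, consider the finitely many words $\zeta s$ with $\zeta\in K$, $s\in Z(\zeta)$ and $Q_{\zeta s}=A$, and let $\eta$ be one of \emph{largest excess}. Let $\kappa:=\eta$ if $e(\eta)\ge0$, and $\kappa:=\epsilon$ otherwise. In both cases $\kappa\in K$ and $e(\kappa)\ge e(\eta)$. Set
\[
G(A):=\delta(\eta),\qquad v(A):=e(\eta),\qquad D(A):=\cC(\kappa)\subseteq\cA .
\]
By~\eqref{e:covers}, the set $F(A,G(A))$ is covered by $\cC(\eta)$. It therefore lies in $Q$, and is covered by $\cC(\epsilon)$ as well. So $(\cA,G)$ is an invariant cover, and $D(A)$ covers $F(A,G(A))$. Finally, let $A'=Q_{\kappa s}\in D(A)$ with $s\in Z(\kappa)$. The word $\kappa s$ competes in the maximum that defines $v(A')$, so
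\[
v(A')\ge e(\kappa s)=e(\kappa)+\log\#Z(\kappa)-\rho\ge v(A)+\log\#D(A)-\rho .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:upper}
If $\cS$ is $(\tau,Q)$-spanning in an invariant cover $(\cA,G)$, then some $Q$-admissible coder-controller $H$ has $R(H)\le\frac1\tau\log N(\cS)$.
\end{lemma}

\begin{proof}
Call a word $\zeta$ over $\cA$ \emph{legal} if it consists of zero or more blocks from $\cS$ followed by a proper prefix $\beta$, possibly empty, and put $P(\zeta):=P(\beta)$. Appending an element of $P(\zeta)$ to $\zeta$ gives a legal word. If $\zeta$ ends in $A$, then $P(\zeta)$ covers $F(A,G(A))$. For $\beta\ne\epsilon$ this is the spanning condition, and for $\beta=\epsilon$ it follows from $F(A,G(A))\subseteq Q$.

Take $S:=\cA$ with a fixed ordering. Having sent $\zeta$ and now observing the state $x$, the coder sends the first element of $P(\zeta)$ that contains $x$. If there is none, it sends the first element of $P(\zeta)$. On receiving $A$, the controller applies $G(A)$.

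If a run starts in $Q$, then $\xi(0)\in\sigma(0)$ because $P(\epsilon)$ covers $Q$. The covering property above then gives $\xi(t)\in\sigma(t)\subseteq Q$ for all $t$ by induction, so $H$ is $Q$-admissible. Wherever a run starts, the coder follows a legal word $\zeta$ with an element of $P(\zeta)$, so $Z(\zeta)\subseteq P(\zeta)$ for all $\zeta\in\cZ$. Each block, complete or not, thus contributes at most $\log N(\cS)$ to $\ell$. Hence $\ell(\zeta)\le\lceil|\zeta|/\tau\rceil\log N(\cS)$, which gives the bound on $R(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemmas~\ref{l:lower} and~\ref{l:sum} give $\hinv(Q)\le\rho$ whenever $H\in\cH$ and $\rho>R(H)$. Thus $\hinv(Q)\le\inf_H R(H)$. Lemma~\ref{l:upper} gives $\inf_H R(H)\le\frac1\tau\log r_{\rm inv}(\tau,Q)$ for every invariant cover and every $\tau$. Thus $\inf_H R(H)\le\hinv(Q)$. Each of the two conclusions is trivial if its right-hand side is an infimum over the empty set.
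\end{proof}

\begin{examplecont}
Here $\ell(\zeta)=\min\{|\zeta|,2\}$. For $0<\rho<1$ the words of length $1$ lie in $K$, and the excess is largest at length $2$. Lemma~\ref{l:lower} therefore attaches the input $b$ to both $\{0\}$ and $\{1\}$. This cover has entropy $0$, whereas the same sets with the input $a$ have entropy $1$.
\end{examplecont}

\begin{corollary}\label{c:potential}
The entropy $\hinv(Q)$ is the infimum of all $\rho$ for which some invariant cover has a $\rho$-potential.
\end{corollary}

\begin{proof}
Every such $\rho$ is at least $\hinv(Q)$ by Lemma~\ref{l:sum}. If $\rho>\hinv(Q)$, then Theorem~\ref{t:main} gives $H\in\cH$ with $R(H)<\rho$, and Lemma~\ref{l:lower} applies.
\end{proof}

\section{Uncertain Linear Control Systems}\label{s:linear}

Corollary~\ref{c:potential} reduces lower bounds on the entropy to a single time step. We illustrate this with the volume bound of~\cite[Thm.~7]{TRZ}. As in~\cite{NFZE,TRZ}, the geometric input is the Brunn--Minkowski inequality~\cite{Gardner}: for nonempty compact sets $C,C'\subseteq\R^d$, the Lebesgue measure $\mu$ satisfies
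\[
\mu(C+C')^{1/d}\ge\mu(C)^{1/d}+\mu(C')^{1/d}.
\]

\begin{theorem}\label{t:linear}
Let $X=\R^n$, let $U\subseteq\R^p$ and $W,Q\subseteq\R^n$ be nonempty with $Q$ compact, and let $F(x,u)=Mx+Bu+W$ with $M\in\R^{n\times n}$ and $B\in\R^{n\times p}$. Let $d\ge1$ and let $\pi:\R^n\to\R^d$ be linear, with $\pi M=M_1\pi$ for some $M_1\in\R^{d\times d}$. Suppose that $\pi W$ is measurable and that $w:=\mu(\pi W)^{1/d}$ is less than $q:=\mu(\pi Q)^{1/d}$. Then, with $\log0=-\infty$,
\[
\hinv(Q)\ge\log\Lambda,\qquad\text{where }\Lambda:=|\det M_1|\,\frac{q^d}{(q-w)^d}.
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{c:potential} it suffices to show that $\Lambda\le2^\rho$ whenever an invariant cover $(\cA,G)$ has a $\rho$-potential $(D,v)$. For $C\subseteq Q$ let $m(C):=\mu(\cl\pi C)$, where $\cl$ denotes closure. The function $m$ is monotone and finitely subadditive, and $m(Q)=q^d$ is positive and finite.

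Choose $A\in\cA$ to maximize $m(A)2^{v(A)}$. Then $m(A)>0$, because $\cA$ covers $Q$. By~\eqref{e:potential}, each $A'\in D(A)$ satisfies
\[
m(A')\le m(A)\,2^{v(A)-v(A')}\le 2^\rho\, m(A)/\#D(A).
\]
So $Y:=F(A,G(A))\subseteq Q$ has $m(Y)\le2^\rho m(A)$.

On the other hand, $\cl\pi Y$ contains a translate of $M_1\cl\pi A+\cl\pi W$. Both summands are nonempty and compact, since $A$ and a translate of $W$ lie in $Q$. With $y:=m(Y)^{1/d}\le q$, the Brunn--Minkowski inequality gives
\[
\big(|\det M_1|\,m(A)\big)^{1/d}\le y-w\le y\,\frac{q-w}{q}.
\]
Hence $\Lambda\,m(A)\le m(Y)\le2^\rho m(A)$.
\end{proof}

\begin{remark}
Suppose that $\R^n=E_1\oplus E_2$, where $E_1\neq\{0\}$ and both subspaces are $M$-invariant. The projection $\pi$ onto $E_1$ along $E_2$ then commutes with $M$, and Theorem~\ref{t:linear} with $M_1=M|_{E_1}$ is the bound of~\cite[Thm.~7]{TRZ}. The statement there asks only for the invariance of $E_1$, which is not enough. Take $M=\operatorname{diag}(2,\frac12)$, $B=0$, $W=\{0\}$ and $Q=\{0\}\times[-1,1]$, with $E_1=\R\times\{0\}$ and $E_2$ spanned by $(1,1)$. The formula would give $\hinv(Q)\ge1$, whereas the cover $\{Q\}$ shows that $\hinv(Q)=0$.
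\end{remark}

\end{document}
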